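# HYPERPLANE CROSSINGS OF THE CENTRAL PATH OF A MONOTONE AFFINE VARIATIONAL INEQUALITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider a monotone affine variational inequality with $n$ variables and $m$ inequalities that satisfies the usual rank and interior point conditions. We ask how often its central path can meet a hyperplane that does not contain it, and how hard it is to tell whether they meet. For real data with $n\ge4$ and $m\ge3n$, the largest number of crossings is $(m/n)^{\Theta(n)}$. For integer data of size at most $L$ it is $2^{\Theta(L)}$. Deciding whether the exact path has a crossing is NP-hard, and counting the crossings is #P-hard, already for linear programs with data in $\{0,\pm1,\pm2\}$. On a given compact interval of the path parameter, the decision problem is polynomially equivalent to deciding whether a univariate polynomial, given by a straight-line program, has a real root. The oscillations that we construct are very small and give no lower bound on iteration counts.

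## 1. INTRODUCTION

This paper concerns the exact shape of the curve that interior point methods follow. Let $M$ be a positive semi-definite $n\times n$ matrix, not necessarily symmetric, let $q\in\mathbb R^n$, and let

$$X=\{x\mid Ax\le b,\ Bx=d\}$$

be given by $m\ge1$ inequalities and $p$ equations. The monotone problem AVI$(q,M,X)$ asks for an $x\in X$ with $(Mx+q)^T(x'-x)\ge0$ for all $x'\in X$. Cao and Ferris [4] solve it by adapting the method of Kojima, Mizuno and Yoshise [11] to the system

$$Mx+q+A^Tu+B^Ts=0,\qquad Ax+v=b,\qquad Bx=d, \tag{1.1}$$

$$u_iv_i=\mu,\qquad 1\le i\le m. \tag{1.2}$$

Let $S^0$ be the set of solutions of (1.1) with $u,v>0$. We call a monotone problem *regular* if $S^0\ne\emptyset$ and

$$\operatorname{rank}\begin{pmatrix}0&-B\\ B^T&M\\ 0&-A\end{pmatrix}=n+p. \tag{1.3}$$

Two facts about regular problems are established in [4, Section 3]. For each $\mu>0$, exactly one point of $S^0$ satisfies (1.2). Also, the Jacobian of (1.1)–(1.2) with respect to $(s,u,v,x)$ is nonsingular on $S^0$. The *central path* $x(\mu)$ is therefore real analytic.

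The algorithm of [4] stays near this path and finds an exact solution in polynomially many operations. We ask whether the path itself is equally tractable. A *crossing* of the hyperplane $\{x\mid c^Tx=c_0\}$ is a value $\mu>0$ with $c^Tx(\mu)=c_0$. We compare two problems.

**(CROSS)** Given a regular problem and a hyperplane, both with integer data, and rationals $0<\mu_1\le\mu_2$, is there a crossing in $[\mu_1,\mu_2]$?

**(ROOT)** Given a straight-line program for $f\in\mathbb Z[t]$, does $f$ have a real root?

Here a *straight-line program* of length $\ell$ starts from $1$ and $t$ and performs $\ell$ additions, subtractions or multiplications of earlier results. We prove that each problem reduces to the other in polynomial time. We also prove directly that (CROSS) is NP-hard and that counting crossings is #P-hard. Finally, we determine the largest finite number of crossings up to a constant factor in the exponent, both in terms of the size of integer data and, for $n\ge4$ and $m\ge3n$, in terms of the dimensions. All the lower bounds hold for linear programs.

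The closest earlier work is on linear programming. Dedieu, Malajovich and Shub [5] bound the average curvature of central paths by a Bézout argument. De Loera, Sturmfels and Vinzant [6] compute the degree of the algebraic curve containing the path. That degree also counts complex and infeasible points, so it bounds crossings only from above.

Paths with exponentially many turns are known as well. Deza, Nematollahi and Terlaky [7] obtain them with exponentially many redundant inequalities. Allamigeon, Benchimol, Gaubert and Joswig [1] use $O(n)$ inequalities whose coefficients have exponentially many digits. Their turns are large and force long runs of an algorithm, which ours do not. However, the number of turns exhibited is at most polynomial in the input size. We know of no earlier lower bound on crossings that is superpolynomial in the input size, or superlinear in $m$ for fixed $n$. Hardness results for the paths of the simplex method, which can be exponentially long, are in [8, 9].

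The hardness proofs go through the following steps.

Step 1: Encode the instance in the real roots of a polynomial with a short straight-line program (Section 4).

Step 2: Rewrite the program as a sequence of homogeneous quadratic maps (Section 3).

Step 3: Replace each product by the four inequalities of a tetrahedron, whose logarithmic barrier has that product in its gradient (Section 3).

Step 4: Make the variables so small that the higher order terms cannot change the number of roots (Appendix A).

The encoding in Step 1 uses Chebyshev polynomials, as Perrucci and Sabia [14] do in proving (ROOT) NP-hard. Their idea goes back to Plaisted [15], and the counting problem is treated in [3]. Simulating multiplication by Taylor expansion at a doubly exponentially small scale is a device used by Miltzow and Schmiermann [12] for systems of curved constraints.

Section 2 bounds the number of crossings in terms of $m$ and $n$. Sections 3 and 4 carry out the steps above. Section 5 obtains the converse reduction from the algorithm of [4]. Appendix A contains the error estimates, and Appendix B records a separation bound.

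Our notation is as follows. The vector of ones is $e$, and $U=\operatorname{diag}(u)$, $V=\operatorname{diag}(v)$. As in [4], the size $L$ of integer data is $1+\log_2(m+n+p)^2+\lfloor\sum\log_2(1+|a|)\rfloor$, where $a$ runs over the entries of $M,q,A,b,B,d$. A linear program is the case $M=0$, $p=0$. If it is strictly feasible and $X$ is bounded, then it is regular, and $x(\mu)$ is the unique strictly feasible solution of $\nabla\phi(x)=-q/\mu$, where $\phi(x)=-\sum_i\log(b-Ax)_i$ is its *barrier*.

## 2. THE NUMBER OF CROSSINGS

Let $N(m,n)$ be the largest number of crossings, over all regular problems with real data, $m$ inequalities and $n$ variables, and all hyperplanes that do not contain the path. The upper bound follows the method of [5].

**Lemma 2.1.** $N(m,n)\le\min\left\{2^{m-1},\binom{m+n-1}{n-1}\right\}$.

*Proof.* Distinct crossings give distinct solutions of the square system consisting of (1.1), $c^Tx=c_0$, and $u_iv_i=u_1v_1$ for $2\le i\le m$. Near a crossing, the complex solutions of (1.1)–(1.2) form a holomorphic curve parametrized by $\mu$, because the Jacobian is nonsingular. On this curve $c^Tx-c_0$ is not identically zero. Each crossing thus gives an isolated complex solution, and Bézout's theorem allows at most $2^{m-1}$ of these.

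For the second bound, substitute $x=x^0+Zx'$, where $Bx^0=d$ and the columns of $Z$ are a basis of $\ker B$. Multiplying the first equation of (1.1) by $Z^T$ eliminates $s$. So we may assume $p=0$. After substituting $v=b-Ax$, we have $m+n-1$ equations of degree at most one in each of $x$ and $u$, and one linear equation in $x$ alone. By the multihomogeneous Bézout theorem [13], the number of isolated solutions is at most the coefficient of $\alpha^n\beta^m$ in $\alpha(\alpha+\beta)^{m+n-1}$. □

For the lower bound, we make the path raise a complex number repeatedly to the power $k$.

**Lemma 2.2.** *Let $k\ge2$ and $h\ge1$. There is a regular linear program with real data, $2h+2$ variables and $h(2k+1)+1$ inequalities, in which one coordinate of the central path changes sign at least $k^h$ times.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$ and write $\langle a,\zeta\rangle=\operatorname{Re}(\bar a\zeta)$. Put $\nu=2k+1$. The variables are $\zeta_0,\dots,\zeta_h\in\mathbb C$. For $1\le r\le h$ and each $\nu$-th root of unity $\omega$, impose

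$$\langle\omega,\zeta_{r-1}\rangle-\langle\omega^k,\zeta_r\rangle\le1. \tag{2.1}$$

The barrier of (2.1) is $\phi=\sum_r\psi(\zeta_{r-1},\zeta_r)$, where

$$\psi(\zeta,\zeta')=-\sum_\omega\log\bigl(1-\langle\omega,\zeta\rangle+\langle\omega^k,\zeta'\rangle\bigr).$$

The sum $\sum_\omega\omega^j$ vanishes unless $\nu$ divides $j$. In particular, $\sum_\omega\omega^k\langle\omega,\zeta\rangle^j$ is zero for $0\le j<k$ and equals $\nu(\zeta/2)^k$ for $j=k$. Expanding the gradients at the origin gives

$$\begin{aligned}\nabla_\zeta\psi&=\tfrac\nu2\zeta+O\bigl(|\zeta|^2+|\zeta'|^2\bigr),\\ \nabla_{\zeta'}\psi&=\tfrac\nu2\zeta'-\nu(\zeta/2)^k+O\bigl(|\zeta|^{k+1}+|\zeta||\zeta'|+|\zeta'|^2\bigr).\end{aligned}$$

The implied constants in this proof may depend on $k$ and $h$. We see that $\nabla\phi(0)=0$, and that the Hessian at $0$ multiplies each $\zeta_r$ by a number $\kappa_r>0$. The rows of (2.1) sum to zero and have full column rank, so the polyhedron is bounded.

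For small $g\in\mathbb C$, the equation $\nabla\phi=(g,0,\dots,0)$ has a unique solution, and that solution is $O(|g|)$. Put $\rho_r=\max_{j\ge r}|\zeta_j|$. Then $\kappa_0\zeta_0=g+O(|g|^2)$ and

$$\kappa_r\zeta_r=\nu(\zeta_{r-1}/2)^k+O\bigl(|\zeta_{r-1}|^{k+1}+|g|\rho_r\bigr),\qquad r\ge1. \tag{2.2}$$

Taking the maximum over the indices from $r$ on gives $\rho_r=O(\rho_{r-1}^k+|g|\rho_r)$. Hence $\rho_r=O(|g|^{k^r})$. Induction in (2.2) now yields constants $\gamma_r>0$ with

$$\zeta_r=\gamma_r\,g^{k^r}+O\bigl(|g|^{k^r+1}\bigr). \tag{2.3}$$

The polynomial $\tau\mapsto\operatorname{Re}(\tau+i)^{k^h}$ has the $k^h$ simple real roots $\cot\bigl((2j+1)\pi/(2k^h)\bigr)$. Let $R$ exceed all of them. Add the inequality $-\delta\langle R+i,\zeta_0\rangle\le1$, with $\delta>0$, and minimize $\operatorname{Re}\zeta_0$. For fixed $t>0$, the central point at $\mu=1/(\delta t)$ satisfies $\nabla\phi=(g,0,\dots,0)$ with $g=\delta(R+i-t)+O(\delta^2)$. By (2.3),

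$$\delta^{-k^h}\operatorname{Re}\zeta_h\to\gamma_h\operatorname{Re}(R-t+i)^{k^h}\qquad\text{as }\delta\to0.$$

Choose $k^h+1$ positive values of $t$ at which the limit alternates in sign, and then take $\delta$ small. □

**Theorem 2.3.** *If $n\ge4$ and $m\ge3n$, then*

$$\left\lfloor\frac mn-\frac12\right\rfloor^{\lfloor n/2\rfloor-1}\le N(m,n)\le\binom{m+n-1}{n-1}.$$

*In this range, therefore, $\log N(m,n)=\Theta(n\log(m/n))$.*

*Proof.* Apply Lemma 2.2 with $k=\lfloor m/n-1/2\rfloor$ and $h=\lfloor n/2\rfloor-1$. Then $h(2k+1)+2\le m$. If $n$ is odd, add a separate nonnegative variable with cost $1$. Fill up with inequalities $0\le1$. Neither change affects the old coordinates of the path. The upper bound is Lemma 2.1. □

## 3. TRANSFORMATION OF A POLYNOMIAL TO A CENTRAL PATH

We now use small integer data and replace powers by arbitrary polynomials. Call a linear program *elementary* if $X$ is bounded, the origin is strictly feasible, each inequality involves at most three variables, and all data lie in $\{0,\pm1,\pm2\}$.

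A *network* consists of nodes arranged in layers $0,\dots,h$, with $h\ge1$. Each node $l$ outside layer $0$ is assigned a sum of terms $\sigma z_iz_j$, where $\sigma=\pm1$ and $i,j$ are nodes, possibly equal, of the previous layer. Each such term is a *gate* $(i,j,l,\sigma)$. The *load* of a node is the number of times it occurs as $i$, $j$ or $l$ in all the gates.

Every layer has a distinguished node, its *unit*. Each unit after the first is assigned the square of the previous unit. Layer $0$ consists of its unit and one other node. If these two have the values $1$ and $y$, then each node $l$ computes a polynomial $f_l(y)$.

A straight-line program of length $\ell$ gives a network with $O(\ell^2)$ nodes and loads $O(\ell)$. Layer $r$ holds all values known after $r$ operations. Old values, and the operands of a sum or difference, are multiplied by the unit.

**Theorem 3.1.** *Let a network with $\nu$ nodes and loads at most $\lambda$ be given, together with an integer $K\ge1$. In time polynomial in $\nu,\lambda,K$, one can construct an elementary linear program with $O(\lambda(\nu+K+\log\lambda))$ inequalities. It maximizes a variable $y$, has a variable $z_l$ for each node $l$, and has the following properties.*

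*(a) The function $y(\mu)$ is strictly decreasing and has values in $(-1,1)$. It takes each value in $[1/4,3/4]$ at some $\mu\in(1/9,1/2)$.*

*(b) There are continuously differentiable functions $Z_l$ on $[-1,1]$ with $z_l(\mu)=Z_l(y(\mu))$. If $o$ is the unit of the layer containing $l$, then $Z_o$ has no zero, and $E=Z_l/Z_o-f_l$ satisfies*

$$|E(y)|,\ |E'(y)|\le2^{-2^K},\qquad -1\le y\le1.$$

We give the construction here and verify (a) and (b) in Appendix A. Let $D$ be the least power of two exceeding both $2000$ and $4\lambda+28$, and put

$$H=1+\log_2(4D)+h,\qquad k=K+2H+5.$$

First we place further nodes in front of the network. The layers of the enlarged system are called *levels*.

- Levels $0,\dots,k$ contain nodes $w_0,\dots,w_k$, and $w_r$ is assigned $w_{r-1}^2$ for $r\ge1$. Level $k$ also contains nodes $a_+$ and $a_-$, which are assigned nothing.
- Level $k+1$ contains a pair $(\xi,\eta)$, assigned $(a_+a_-,\ w_ka_--w_ka_+)$.
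- Each of the next $\log_2(4D)$ levels contains a pair assigned $(\xi^2+\xi^2,\ \xi\eta)$, where $(\xi,\eta)$ is the previous pair. The last pair is layer $0$ of the given network, with its first node as the unit.

There are $H$ levels above level $k$, and every node $l$ now has load $\lambda_l\le\lambda+7<D/4$. The linear program has the variable $y$ and one variable for each node. We use the names of the new nodes for their variables too. The inequalities are

$$\epsilon z_i+\epsilon'z_j-\sigma\epsilon\epsilon'z_l\le1\quad\text{for each gate }(i,j,l,\sigma)\text{ and all }\epsilon,\epsilon'\in\{\pm1\}, \tag{3.1}$$

$$-1\le z_l\le1\quad\text{repeated }D/2-2\lambda_l\text{ times for each node }l, \tag{3.2}$$

$$-w_0\le1,\qquad |w_k-a_+|\le2+y,\qquad |w_k-a_-|\le2-y, \tag{3.3}$$

$$y\le1\ \text{(twice)},\qquad -y\le1. \tag{3.4}$$

This program is elementary and has the stated number of inequalities. The barrier of (3.1) begins with $2(z_i^2+z_j^2+z_l^2)-8\sigma z_iz_jz_l$, and the cubic term performs the multiplication. The nodes $w_r$ produce a very small nonzero number. The inequalities (3.3) transfer the value of $y$ to that scale.

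Our first application uses the polynomials

$$C_0(t)=t,\qquad C_{j+1}=2C_j^2-1,$$

for which $C_j(\cos\theta)=\cos2^j\theta$.

**Lemma 3.2.** *Let $h\ge1$. At each of the $2^h$ roots $t$ of $C_h$, we have $1-t^2\ge4^{-h}$ and $|C_j(t)|\ge2^{-h}$ for $j<h$. Every sign vector of $(C_0,\dots,C_{h-1})$ occurs at exactly one root.*

*Proof.* The roots are $\cos\theta$, where $\theta\in(0,\pi)$ is an odd multiple of $\pi/2^{h+1}$. The zeros of $\sin\theta$, and of $\cos2^j\theta$ for $j<h$, are even multiples of that number. Since $\sin(\pi/2^{h+1})\ge2^{-h}$, the inequalities follow. The signs determine the root through $C_h=0$ and $C_j=\pm\sqrt{(1+C_{j+1})/2}$. □

**Theorem 3.3.** *For each $h\ge1$ there is an elementary linear program of size $O(h)$ whose central path, projected on $h$ of the coordinates, enters all $2^h$ open orthants while $\mu\in(1/9,1/2)$. The largest finite number of crossings for regular problems with integer data of size at most $L$ is $2^{\Theta(L)}$.*

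*Proof.* A network with two nodes per layer and bounded loads computes $C_j(4y-2)$ in layer $j+1$, for $0\le j<h$. Apply Theorem 3.1 with $K=h$. The resulting program has $O(h)$ inequalities and hence size $O(h)$.

The errors are less than $2^{-h}$, and each unit variable has constant sign. Lemma 3.2 therefore gives the first assertion. Along the ordered roots of $C_h$, the polynomial $C_{h-1}$ has signs $+,-,-,+,+,\dots$. The last of the $h$ coordinates thus changes sign at least $2^{h-1}$ times.

For the upper bound, no row of $(A\ \ b)$ vanishes in a regular problem. So $m\le L$, and Lemma 2.1 applies. □

## 4. HARDNESS OF THE CROSSING PROBLEM

We use three simple facts. The number $2^{2^J}$ has a straight-line program of length $J+1$. If $f$ has a program of length $\ell$, then $f'$ has one of length $O(\ell)$. Also, the absolute values of the coefficients of such an $f$ sum to at most $2^{2^\ell}$.

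The derivative estimate in Theorem 3.1 lets us prescribe the number of crossings exactly.

**Lemma 4.1.** *Let $P$ be given by a straight-line program. Suppose that its real roots are simple and that $P(t)\le1-t^2$ on $\mathbb R$. In polynomial time one can construct an elementary linear program and a coordinate hyperplane with exactly as many crossings as $P$ has real roots. All crossings lie in $(1/9,1/2)$.*

*Proof.* Put $F(y)=P(8y-4)$. The polynomial $F^2+F'^2$ has no real zero. Corollary B.2 gives a $K$, linear in the program length, such that

$$F^2+F'^2>2\bigl(2^{-2^K}\bigr)^2\quad\text{on }[-1,1].$$

Apply Theorem 3.1 to a network in which a node $l$ computes $F$, so that $Z_l/Z_o=F+E$. For $0\le\theta\le1$, the function $F+\theta E$ has no multiple zero in $[-1,1]$. It is at most $2-(8y-4)^2$, and so is negative outside $(1/4,3/4)$. Its number of zeros is therefore independent of $\theta$.

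Thus $Z_l$ has as many zeros as $P$. By Theorem 3.1(a), each corresponds to exactly one crossing of $\{z_l=0\}$, and this crossing lies in $(1/9,1/2)$. □

The next lemma supplies polynomials with simple roots.

**Lemma 4.2.** *Let $g\not\equiv0$ and $\beta$ have straight-line programs of length at most $\ell$ and no common real root, and let $\beta(t)\le1-t^2$ on $\mathbb R$. There is a $J=O(\ell)$, computable from $\ell$, for which all real roots of*

$$P=\beta-2^{2^J}g^2$$

*are simple. Their number is twice the number of distinct real roots of $g$ at which $\beta>0$.*

*Proof.* Every real root of $P$ lies in $G=\{t\mid\beta(t)>0\}\subset(-1,1)$. We may assume $G\ne\emptyset$. The function $\psi=g^2/\beta$ tends to infinity at the boundary of $G$, and

$$\psi'=g\,(2g'\beta-g\beta')/\beta^2.$$

Since $\psi$ is not constant, $2g'\beta-g\beta'$ has finitely many roots. By Corollary B.2, at each of them in $G$ the value of $g^2$ is zero or at least $2^{-2^{O(\ell)}}$. As $\beta\le1$, we can choose $J$ so that $\varepsilon=2^{-2^J}$ is less than every positive critical value of $\psi$.

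The real roots of $P$ are the solutions of $\psi=\varepsilon$. Each is simple and is an endpoint of exactly one component of $\{t\in G\mid\psi(t)<\varepsilon\}$. Each component has two such endpoints. It contains a root of $g$, because the minimum of $\psi$ there is a critical value. It cannot contain two, since between them $\psi$ would have a positive critical value below $\varepsilon$. □

**Theorem 4.3.** *From a 3-CNF formula one can construct, in polynomial time, an elementary linear program and a coordinate hyperplane with exactly four crossings for each satisfying assignment, all in $(1/9,1/2)$. Hence, for elementary linear programs, deciding whether there is a crossing is NP-hard and counting the crossings is #P-hard. This holds both for the whole path and for the interval $[1/9,1/2]$.*

*Proof.* Let the formula have $h$ variables and $\nu\ge1$ clauses, and put $g=C_{h+1}$. At a root of $g$, declare variable $j$ true if $C_j>0$, for $1\le j\le h$. By Lemma 3.2, each assignment arises from exactly two roots. At these roots, $C_{j-1}^2=(1+C_j)/2$ lies in $[0,1]$ and differs from $1/2$ by at least $2^{-h-2}$.

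The map $\tau\mapsto3\tau^2-2\tau^3$ preserves both halves of $[0,1]$. It multiplies the distance to $1/2$ by at least $11/8$ while that distance is at most $1/4$. It also reduces a distance $\delta$ from the nearer endpoint to at most $3\delta^2$.

Apply this map $O(h+\log\nu)$ times to $C_{j-1}^2$, and call the result $b_j$. At every root of $g$, the value of $b_j$ is then in $[0,1]$ and within $\varepsilon=2^{-h-3}/\nu$ of the truth value of variable $j$.

For clause $i$, let $\pi_i$ be the product of $1-b_j$ over its positive literals and $b_j$ over its negative literals. Put

$$\beta=1-t^2-4\sum_i\pi_i^2.$$

At a root of $g$ whose assignment satisfies the formula, $\beta\ge4^{-h-1}-4\nu\varepsilon^2>0$. At any other root, $\beta\le1-4(1-\varepsilon)^6<0$. Lemmas 4.2 and 4.1 complete the proof. □

**Corollary 4.4.** *(ROOT) has a polynomial time many-one reduction to (CROSS) for elementary linear programs.*

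*Proof.* Let $f$ have a program of length $\ell$. Put $g(t)=f(2^{2^\ell+1}t)$ and $\beta=1-t^2$, and form $P$ as in Lemma 4.2.

If $f\not\equiv0$, the bound on its coefficients places all real roots of $g$ in $[-1/2,1/2]$. The real roots of $P$ are then simple, and there are two for each distinct real root of $f$. If $f\equiv0$, then $P=1-t^2$, which has two simple roots. In both cases Lemma 4.1 applies, and there is a crossing in $[1/9,1/2]$ exactly when $f$ has a real root. □

## 5. THE PATH FOLLOWING ALGORITHM AS A STRAIGHT-LINE PROGRAM

The iteration in [4] takes full Newton steps and has no line search. If the rate at which $\mu$ decreases is treated as a variable, a fixed number of iterations computes a rational function of that variable. This observation gives the converse of Corollary 4.4 for all regular problems.

A Newton step from a point of $S^0$ towards a target $w>0$ adds the unique solution of the homogeneous form of (1.1) and

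$$V\Delta u+U\Delta v=w-Uv.$$

The following estimate is of the kind used in [4, 11].

**Lemma 5.1.** *Let $\omega=\min_iw_i$, and suppose $\|Uv-w\|_2\le\delta\omega$ with $\delta\le1/4$. Then $|\Delta u_i|\le2\delta u_i$ and $|\Delta v_i|\le2\delta v_i$ for all $i$. The new point lies in $S^0$ and satisfies the hypothesis with $\delta^2$ in place of $\delta$.*

*Proof.* Put $a_i=\Delta u_i\sqrt{v_i/u_i}$ and $a_i'=\Delta v_i\sqrt{u_i/v_i}$. Then $a^Ta'=\Delta x^TM\Delta x\ge0$ and $u_iv_i\ge(1-\delta)\omega$. Hence

$$\|a\|_2^2+\|a'\|_2^2\le\|a+a'\|_2^2\le\frac{\delta^2\omega}{1-\delta}.$$

The relative changes in $u_i$ and $v_i$ are therefore at most $\delta/(1-\delta)$. The new residual has components $a_ia_i'$, so its norm is at most $\delta^2\omega/(2-2\delta)$. □

**Theorem 5.2.** *(CROSS) and (ROOT) are equivalent under polynomial time many-one reductions.*

*Proof.* By Corollary 4.4, it remains to reduce (CROSS) to (ROOT). Write $f(\mu)=c^Tx(\mu)-c_0$. The solutions of (1.1)–(1.2) with $u,v\ge0$ and $\mu_1\le\mu\le\mu_2$ form a compact arc. Theorem B.1, applied to $\pm(c^Tx-c_0)$, gives a polynomially bounded $J$ with the following property. If there is no crossing in $[\mu_1,\mu_2]$, then $|f|>2\eta$ on that interval, where $\eta=2^{-2^J}$.

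Call a change of target from $w$ to $w'$ *short* if $\|w'-w\|_2\le\min_iw_i/8$. A short change turns $\delta\le1/16$ into $\delta\le3/14$. By Lemma 5.1, one Newton step then restores $\delta\le1/16$.

Find a rational point $(s^0,u^0,v^0,x^0)\in S^0$ by linear programming, and put $w^0=U^0v^0$. Move through targets $w=w^0+\theta e$, starting from $\theta=0$ and increasing $\theta$ by $\min_iw_i/(8m)$ each time. After polynomially many changes, $\theta\ge\max\{8\|w^0\|_2,\mu_2\}$. Change the target to $\theta e$, and reduce it to $\mu_2e$ by polynomially many factors in $[1-1/(8m),1]$. All these changes are short.

Next write $\mu_1/\mu_2=\prod_j(1-\theta_j)$, using polynomially many rationals $\theta_j\in[0,1/(8m)]$ of polynomial size. For $t\in[-1,1]$, multiply the target in turn by the factors $1-t^2\theta_j$. These changes are also short. The final target is $\mu(t)e$, and $\mu(t)$ maps $[-1,1]$ onto $[\mu_1,\mu_2]$.

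Take one Newton step after each change, and $K$ more at the end. Let $\tilde f(t)$ be the resulting value of $c^Tx-c_0$. At this point $\delta\le16^{-2^K}$. By Lemma 5.1, further steps would converge to the central point at $\mu(t)$ and would change each $u_i$ and $v_i$ by a relative amount $O(\delta)$. Monotonicity gives

$$u^Tv^0+v^Tu^0\le u^Tv+(u^0)^Tv^0,$$

so $u$ and $v$ are at most exponential in a polynomial of the input size. By (1.3), $x$ is an affine function of $(u,v)$ whose coefficients obey the same kind of bound. A polynomially bounded $K$ therefore ensures

$$|\tilde f(t)-f(\mu(t))|<\eta,\qquad -1\le t\le1.$$

Solve each Newton system by Cramer's rule, using the polynomial length division-free programs for determinants from [2]. Keep numerators and denominators separately. Since the systems are nonsingular for all $t\in[-1,1]$, we obtain straight-line programs for polynomials $P_1,P_2$ such that $P_2\ne0$ and $\tilde f=P_1/P_2$ on $[-1,1]$.

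Put $g=P_2^2-\eta^{-2}P_1^2$. If there is a crossing in $[\mu_1,\mu_2]$, then $g$ is positive somewhere on $[-1,1]$. Otherwise it is negative throughout. By Corollary B.2, applied to $-t^2g$, there is a polynomially bounded $J'$ such that

$$2^{2^{J'}}t^2g(t)-1$$

has a root in $[-1,1]$ exactly in the first case. Finally substitute $t=2\tau/(1+\tau^2)$, which maps $\mathbb R$ onto $[-1,1]$, and clear denominators. The result is the required instance of (ROOT). □

## 6. CONCLUSION

The central path of a regular monotone affine variational inequality of size $L$ can cross a hyperplane $2^{\Theta(L)}$ times. On a given compact interval of $\mu$, detecting a crossing has the same complexity as detecting a real root of a straight-line program. Linear programs with small integer data already show the full difficulty.

These results concern the exact path. The variables used for crossings in Sections 3 and 4 are doubly exponentially small, so their oscillation does not slow a path following method. We have not closed the gap between the exponents $\lfloor n/2\rfloor-1$ and $n-1$ in Theorem 2.3. Nor have we extended the reduction of Section 5 to the whole range $0<\mu<\infty$.

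## APPENDIX A. ESTIMATING THE CENTRAL PATH

We prove (a) and (b) of Theorem 3.1. Let $\phi(y,z)$ be the barrier of (3.1)–(3.4). Its gradient is a rational function, which we consider for complex arguments with

$$|y|\le3/2,\qquad \|z\|_\infty\le1/200. \tag{A.1}$$

Let $\rho_r$ be the largest modulus of a variable on level $r$ or above, and put $\rho_{-1}=\rho_0$.

Expand each term of the gradient by $1/(1-t)=1+t+t^2+t^3/(1-t)$. Suppose that the variables of a gate $(i,j,l,\sigma)$ have modulus at most $\rho$. The gate contributes

$$4z_l-8\sigma z_iz_j$$

to $\partial\phi/\partial z_l$, with a remainder of at most $110\rho^3$. The symmetric formulas hold for $i$ and $j$, and the two are added if $i=j$. Each pair of inequalities (3.2) contributes $2z_l$, with a remainder of at most $3|z_l|^3$. The linear terms add up to $Dz_l$.

Define $G=z-\nabla_z\phi/D$. For a node $l$ on level $r$, we can write

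$$G_l=Q_l+P_l+R_l+T_l. \tag{A.2}$$

Here $Q_l$ is $8/D$ times the quadratic form assigned to $l$, or zero if there is none. The term $P_l$ collects the quadratic contributions of the gates that use $l$ as an input, and $R_l$ collects the remainders. Since $\lambda_l<D/4$,

$$|Q_l|+|P_l|\le2\rho_{r-1}^2,\qquad |P_l|\le2\rho_r^2,\qquad |R_l|\le28\rho_{r-1}^3. \tag{A.3}$$

For $a_\pm$ these bounds hold with $\rho_k$ in place of $\rho_{k-1}$. The terms $T_l$ come from (3.3), and the only nonzero ones are

$$T_{w_0}=\frac1{D(1+w_0)},\qquad T_{a_\pm}=\frac2D\,\frac{w_k-a_\pm}{(2\pm y)^2-(w_k-a_\pm)^2},\qquad T_{w_k}=-T_{a_+}-T_{a_-}.$$

As $D\ge2048$, we have $|T_{w_0}|\le1/2000$, $|T_{a_\pm}|\le\rho_k/100$ and $|T_{w_k}|\le\rho_k/50$.

**Lemma A.1.** *The equation $\nabla_z\phi=0$ has a solution $z=Z(y)$ that is continuous for $|y|\le3/2$, holomorphic in the interior, and real for real $y$. It satisfies*

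$$\rho_0\le\frac1{1600},\qquad \rho_r\le4\rho_{r-1}^2\ \ (r\ge1),\qquad 0<|w_k|=\rho_k\le\tfrac14\,2^{-2^k}.$$

*Proof.* The bounds above give $\|G\|_\infty\le1/1600$ on (A.1). By Cauchy's estimate, $G$ is a contraction with constant $1/4$ on $\|z\|_\infty\le1/400$. Its iterates from $0$ converge, uniformly in $y$, to the required solution.

At this solution, (A.2) and (A.3) give $\rho_r\le3\rho_{r-1}^2+\rho_r/50$ for $r\ge1$. Hence $\rho_r\le4\rho_{r-1}^2$, and the upper bound on $\rho_k$ follows.

Suppose $\rho_r=0$ for some $1\le r\le k$. The equation $\partial\phi/\partial w_r=0$ becomes

$$\frac1{1-2w_{r-1}}+\frac1{1+2w_{r-1}}=2.$$

Thus $w_{r-1}=0$, and so $\rho_{r-1}=0$. Repeating the argument gives $z=0$, which is not a solution because $T_{w_0}\ne0$. Hence $\rho_k>0$. Finally, $\rho_{k+1}<\rho_k$ and $|a_\pm|\le3\rho_k^2+\rho_k/100<\rho_k$. The maximum $\rho_k$ is therefore attained at $w_k$. □

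*Proof of Theorem 3.1(a).* For real $y\in(-1,1)$, the point $(y,Z(y))$ is strictly feasible, and $Z(y)$ is the unique minimizer of $\phi(y,\cdot)$. The function $\Phi(y)=\phi(y,Z(y))$ is strictly convex. The central path is given by $z=Z(y)$ and $\Phi'(y)=1/\mu$. Up to an error below $1/100$,

$$\Phi'(y)=\frac2{1-y}-\frac1{1+y}+\frac2{2-y}-\frac2{2+y}.$$

It follows that $\Phi'(1/4)>2$ and $\Phi'(3/4)<9$. □

*Proof of Theorem 3.1(b).* Fix a complex $y$ with $|y|\le3/2$. Put $z=Z(y)$ and $\varepsilon=|w_k|$. By (A.2),

$$\left|a_\pm-\frac{2(w_k-a_\pm)}{D(2\pm y)^2}\right|\le2\varepsilon^2+28\varepsilon^3+\frac{320}D\varepsilon^3.$$

Solving for $a_\pm$ gives

$$|a_\pm-\alpha_\pm w_k|\le3\varepsilon^2,\qquad \alpha_\pm=\frac1{1+D(2\pm y)^2/2}. \tag{A.4}$$

These numbers satisfy $1/(7D)\le|\alpha_\pm|\le1$ and $1/\alpha_+-1/\alpha_-=4Dy$.

Define ideal values by $\hat w_k=w_k$, $\hat a_\pm=\alpha_\pm w_k$, and $\hat z_l=Q_l(\hat z)$ above level $k$. On level $k+1$ we have $\hat\eta/\hat\xi=4Dy$. Each of the next $\log_2(4D)$ levels halves this ratio. By homogeneity, in every layer of the given network,

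$$\hat z_l=f_l(y)\,\hat z_o. \tag{A.5}$$

We compare $z$ with $\hat z$. Put $\tau_0=\varepsilon$ and $\tau_{r+1}=4\tau_r^2$. On level $k+r$, both vectors are bounded by $\tau_r$. Write $\chi_r\tau_r$ for their largest difference on that level. Then $\chi_0\le3\varepsilon$ by (A.4). The absolute values of the coefficients of $Q_l$ sum to at most $2$, so (A.2) and (A.3) give

$$\chi_{r+1}\tau_{r+1}\le4\chi_r\tau_r^2+2\tau_{r+1}^2+28\tau_r^3.$$

Hence $\chi_{r+1}\le\chi_r+8\tau_r$, and $\chi_r\le19\varepsilon$ for all $r$.

It remains to bound the denominators. For $r\ge1$, let $\kappa_r\tau_r$ be the modulus of the ideal value of $\xi$, or of the unit, on level $k+r$. Then

$$\kappa_1=\frac{2|\alpha_+\alpha_-|}D\ge D^{-4},\qquad \frac{\kappa_{r+1}}D\ge\left(\frac{\kappa_r}D\right)^2.$$

Thus $\kappa_r\ge\kappa:=D^{-2^{H+2}}$ for $1\le r\le H$. Since $\log_2D\le2^H$, Lemma A.1 and the choice of $k$ give

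$$\frac{76\varepsilon}{\kappa^2}\le19\cdot2^{\,2^{2H+3}-2^k}\le\tfrac12\,2^{-2^K}.$$

In particular $19\varepsilon\le\kappa/2$, so a unit $o$ on level $k+r$ has $|z_o|\ge\kappa\tau_r/2>0$. By (A.5),

$$|E(y)|=\frac{|z_l\hat z_o-\hat z_lz_o|}{|z_o\hat z_o|}\le\frac{76\varepsilon}{\kappa^2}\le\tfrac12\,2^{-2^K}.$$

This holds throughout $|y|\le3/2$. Cauchy's estimate on discs of radius $1/2$ gives the bound on $E'$ over $[-1,1]$. □

## APPENDIX B. A SEPARATION BOUND

We use the case of degree two of a theorem of Jeronimo, Perrucci and Tsigaridas.

**Theorem B.1** ([10]). *Let $Y\subset\mathbb R^\nu$, with $\nu\ge2$, be defined by $r$ polynomial equations and weak inequalities, and let $g$ be a further polynomial. Suppose that all these polynomials have degree at most two and integer coefficients of absolute value at most $W$, where $W\ge2\nu+2r$. The minimum of $g$ on a compact connected component of $Y$ is either zero or at least*

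$$\bigl(2^{4+\nu/2}\,W\bigr)^{-\nu4^\nu}$$

*in absolute value.*

**Corollary B.2.** *There is an absolute constant $C$ with the following property. Let $f$ and $g$ have straight-line programs of length at most $\ell$, where $\ell\ge1$. The minimum of $g$ on a connected component of $\{t\in[-1,1]\mid f(t)=0\}$ is either zero or at least $2^{-2^{C\ell}}$ in absolute value. In particular, this holds for the minimum of $g$ on $[-1,1]$.*

*Proof.* Introduce one variable and one equation for each operation of the two programs, and apply Theorem B.1 with $\nu,r,W=O(\ell)$. For the last assertion take $f=0$. □

## REFERENCES

1. X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2:140–178, 2018.
2. S.J. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *Information Processing Letters*, 18:147–150, 1984.
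3. P. Bürgisser and G. Jindal. On the hardness of PosSLP. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2024.
4. M. Cao and M.C. Ferris. An interior point algorithm for monotone affine variational inequalities. Technical Report 1101, Computer Sciences Department, University of Wisconsin, Madison, 1992.
5. J.-P. Dedieu, G. Malajovich, and M. Shub. On the curvature of the central path of linear programming theory. *Foundations of Computational Mathematics*, 5:145–171, 2005.
6. J.A. De Loera, B. Sturmfels, and C. Vinzant. The central curve in linear programming. *Foundations of Computational Mathematics*, 12:509–540, 2012.
7. A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, 113:1–14, 2008.
8. Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2015.
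9. J. Fearnley and R. Savani. The complexity of the simplex method. In *Proceedings of the ACM Symposium on Theory of Computing*, 2015.
10. G. Jeronimo, D. Perrucci, and E. Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM Journal on Optimization*, 23:241–255, 2013.
11. M. Kojima, S. Mizuno, and A. Yoshise. A polynomial-time algorithm for a class of linear complementarity problems. *Mathematical Programming*, 44:1–26, 1989.
12. T. Miltzow and R.F. Schmiermann. On classifying continuous constraint satisfaction problems. In *Proceedings of the IEEE Symposium on Foundations of Computer Science*, 2021.
13. A. Morgan and A. Sommese. A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Applied Mathematics and Computation*, 24:101–113, 1987.
14. D. Perrucci and J. Sabia. Real roots of univariate polynomials and straight line programs. *Journal of Discrete Algorithms*, 5:471–478, 2007.
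15. D.A. Plaisted. New NP-hard and NP-complete polynomial and integer divisibility problems. *Theoretical Computer Science*, 31:125–138, 1984.
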